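# The Price of Missing Values in Monochromatic Bi-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The monochromatic cost of Wulff, Urner and Ben-David was designed to accommodate missing values. Its approximation scheme, however, measures error against the size of the whole matrix, and so says little when most entries are missing. We determine what can be achieved when error is measured on the observed entries.

Suppose that a partial binary matrix has a $K\times L$ bi-clustering of error at most $\tau$, and that we want error $\sigma$ in randomized polynomial time, using $Q$ row groups and $Q$ column groups. For all fixed $L\ge K\ge 14$, $0<\tau\le 1/4$ and $\tau<\sigma<1/2$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the least sufficient $Q$ satisfies
$$\ln Q=\Theta\Big(1+K\Big(\frac{\sigma}{\sigma-\tau}\Big)^2(1-2\sigma)^2\ln\frac1\sigma\Big),$$
with absolute constants. In particular, exponentially many groups are needed even to reach error $0.49$ when error $0.01$ is possible. The upper bound comes from semidefinite programming. The lower bound is an NP-hardness result, based on a differential inequality for the Gaussian measure of unions of rectangles.

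## 1. Introduction

A bi-clustering summarizes a relation between two sets, such as customers and products, by grouping each set and recording one value for every pair of groups. In many applications only a small part of the relation is known. A customer rates a few products, and the choice of those products need not be random.

Wulff et al. (2013) introduced the *monochromatic cost*, which counts the known entries that disagree with the majority of their block. They proved that minimizing it is NP-hard, and gave an approximation scheme with additive error $\epsilon mn$ on $m\times n$ matrices. They also observed that such a guarantee becomes trivial when nearly all entries are missing. This leaves a basic question. If a few groups explain the observed entries, can an efficient algorithm find a comparable explanation, and how many groups does it need?

We answer this question for binary matrices up to a constant factor in the logarithm of the number of groups (Theorem 3.2). The answer is tight simultaneously in the number of groups $K\ge14$, the optimal error $0<\tau\le1/4$ and the target error $\tau<\sigma<1/2$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

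On the positive side, the number of groups need not depend on the size of the matrix or on the positions of the missing entries. With $\exp(O(K/\epsilon^2))$ groups, one can come within $\epsilon$ of the best error attainable with $K$ row groups.

Our main contribution is the matching lower bound. It does not assume the Unique Games Conjecture. It also applies to solutions that are much more general than bi-clusterings, namely arbitrary partitions of the matrix into sub-matrices.

As a consequence we obtain the approximability of the problem without extra groups. For large $K$, the best polynomial time ratio for maximizing the number of observed entries explained by a $K\times K$ bi-clustering is $\frac12+\Theta(\sqrt{\ln K/K})$, under the same assumption. A single block already achieves $\frac12$.

Two technical lemmas are proved in the appendix.

## 2. Related Work

Bi-clustering as an optimization problem goes back to Hartigan (1972). Without missing entries, it admits constant factor approximations (Puolamäki et al., 2008; Anagnostopoulos et al., 2012). For complete binary matrices and a fixed number of groups, exact optimization is NP-hard (Feige, 2014), but the cost has a $(1+\epsilon)$-approximation (Fomin et al., 2018). If a constant fraction of the entries is observed, the scheme of Wulff et al. (2013) reaches any fixed error above the optimum without extra groups.

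Eiben et al. (2021) study the parameterized complexity of clustering incomplete vectors. Hardt et al. (2014) and Chawin & Haviv (2025) prove hardness results for real matrix completion with relaxed rank. Planted models with randomly observed entries are analyzed by Xu et al. (2013) and Gao et al. (2016). We know of no earlier tight worst-case trade-off between the error and the number of groups.

The ingredients of our algorithm are known. The relaxation is of max-norm type (Srebro & Shraibman, 2005), and Herbster et al. (2016) use the fact that a matrix with $K$ row groups has margin at least $1/\sqrt K$. The rounding estimates inner products by random hyperplanes (Goemans & Williamson, 1995; Kremer et al., 1999).

Our reduction follows the long code method of Khot et al. (2007) and Dinur et al. (2009). The closest conceptual predecessor is the work of Canonne et al. (2017), who use an invariance principle to prove an exponential loss in communication with imperfectly shared randomness. The case of $\sigma$ near $1/2$ is also related to the approximation resistance theorem of Chan (2016). However, the signed incidence matrix of a $K$-partite system of $K$-ary constraints is fitted exactly with $2^K$ groups, whereas our bounds go far beyond $2^K$.

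Our Gaussian inequality is related to the correlation inequality of Chakrabarti & Regev (2012). They bound the arithmetic mean of the measures of a rectangle under two opposite correlations, and we need a bound on the geometric mean. The device of shifting a correlation by a shared Gaussian is taken from Hadar et al. (2019).

## 3. The Monochromatic Cost on Observed Entries

### 3.1. Motivation

Suppose that one percent of a rating matrix is known. Every bi-clustering then has monochromatic cost below $0.01$, whether it explains all the ratings or only half of them. Dividing by the number of known entries separates these two outcomes, and it does not change which solutions are optimal.

### 3.2. Formal Definition

Let $M\in(D\cup\{\star\})^{m\times n}$, and let $\Omega\ne\emptyset$ be the set of its non-$\star$ positions. Unless stated otherwise, $D=\{-1,+1\}$. The *error* of $F\in D^{m\times n}$ is
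$$\mathrm{err}(F)=\frac{|\{(i,j)\in\Omega: F_{ij}\ne M_{ij}\}|}{|\Omega|}.$$

A $K\times L$ *bi-clustering* consists of row groups $x_i\in[K]$, column groups $y_j\in[L]$ and a *pattern* $A\in D^{K\times L}$. We identify it with the matrix $F_{ij}=A[x_i,y_j]$. For given groups, the best pattern consists of the block majorities, and its error is the monochromatic cost multiplied by $mn/|\Omega|$.

Write $\mathrm{OPT}_{K,L}(M)$ for the least error. We assume $K\le L$, and we allow $L=\infty$, in which case only the rows are clustered. Throughout, $K,L,Q$ and the rational numbers $\tau,\sigma$ are fixed, and running time is measured in the size of $M$.

**Definition 3.1.** $Q^*(K,L,\tau,\sigma)$ *is the least $Q$ for which some randomized polynomial time algorithm, given any $M$ with $\mathrm{OPT}_{K,L}(M)\le\tau$, finds a $Q\times Q$ bi-clustering of error at most $\sigma$ with probability at least $2/3$.*

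### 3.3. The Number of Groups

Define
$$\psi(\tau,\sigma)=\Big(\frac{\sigma}{\sigma-\tau}\Big)^2(1-2\sigma)^2\ln\frac1\sigma .$$

**Theorem 3.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $14\le K\le L\le\infty$, $0<\tau\le1/4$ and $\tau<\sigma<1/2$,*
$$\ln Q^*(K,L,\tau,\sigma)=\Theta\big(1+K\psi(\tau,\sigma)\big),$$
*where the implied constants are absolute.*

The theorem follows from Theorems 4.1 and 5.1, together with the observation that $Q^*\ge2$, since one block has error $1/2$ on the matrix $(+1,-1)$. Three special cases illustrate it.

| Goal | Parameters | $\ln Q^*$ |
|---|---|---|
| Beat guessing by $\gamma\le1/8$ | $\sigma=1/2-\gamma$ | $\Theta(1+K\gamma^2)$ |
| Fit nearly clean data | $2\tau\le\sigma\le1/4$ | $\Theta(K\ln(1/\sigma))$ |
| Match the optimum within $\epsilon\le1/8$ | $\tau=1/4,\ \sigma=\tau+\epsilon$ | $\Theta(K/\epsilon^2)$ |

The compression scheme of Wulff et al. (2013) stores a group index of $\log_2K$ bits for each row. By the theorem, an efficient encoder that uses this format needs indices of $\Theta(K)$ bits in the worst case, already for $\tau=0.01$ and $\sigma=0.49$.

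## 4. NP-Hardness

A *rectangle* is the product of a set of rows and a set of columns. Call a sign matrix $F$ a *$Q$-tiling* if each of $F^{-1}(+1)$ and $F^{-1}(-1)$ is a disjoint union of at most $Q$ rectangles. A bi-clustering with $Q$ row groups is a $Q$-tiling, however many column groups it has.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $K\ge14$, $0<\tau\le1/4$, $\tau<\sigma<1/2$, and let $Q$ be an integer with $2\le Q\le\exp(cK\psi(\tau,\sigma))$. It is NP-hard to distinguish between the following cases:*

- $\mathrm{OPT}_{K,K}(M)\le\tau$;
- *every $Q$-tiling has error greater than $\sigma$ on $M$.*

*For each fixed $\beta>0$, this holds even when $|\Omega|\ge(mn)^{1-\beta}$.*

**Proof outline.** Rows and columns will be long strings, and an observed entry will be a correlated pair of strings. We control the strength $\theta$ of the correlation. The intended solution reads one coordinate of each string, so its probability of predicting $-1$ is linear in $\theta$. On negative instances, every tiling instead behaves like a tiling of Gaussian space at correlation $O(\theta/\sqrt K)$. We show that such a tiling needs many rectangles to imitate a linear function near a zero of that function.

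### 4.1. Rectangles in Gaussian Space

Standard Gaussian vectors $X,Y\in\mathbb R^N$ are *$t$-correlated* if they are jointly Gaussian and $\mathbb E[XY^T]=tI$. We write $\mathbb E_t$ for the corresponding expectation. All functions below are measurable.

**Lemma 4.2.** *Let $f_a,g_a:\mathbb R^N\to[0,1]$ for $a\in[Q]$, and let $p(t)=\sum_a\mathbb E_t[f_a(X)g_a(Y)]$. Either $p\equiv0$ on $(-1,1)$, or $p>0$ there and $u=\ln(Q/p)$ satisfies*
$$u''(t)\le\frac{2\,u(t)}{(1-|t|)^2}.$$

*Proof.* For $|t|<1$ the pair $(X,Y)$ has a positive density, so $p$ vanishes everywhere or nowhere.

*One rectangle at $t=0$.* Let $P(t)=\mathbb E_t[f(X)g(Y)]$, where $f,g$ take values in $[0,1]$ and have positive means. Reweight the standard Gaussian measure by $f/\mathbb Ef$. Denote the mean of the resulting measure by $v$ and its covariance by $I+A\succ0$. Define $w$ and $I+B$ from $g$ in the same way. The Hermite expansion gives
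$$\frac{P(t)}{P(0)}=1+t\langle v,w\rangle+\frac{t^2}2\langle A+vv^T,\,B+ww^T\rangle+O(t^3).$$
Since $A,B\succ-I$, it follows that
$$(\ln P)''(0)=\langle A,B\rangle+v^TBv+w^TAw\ \ge\ \langle A,B\rangle-|v|^2-|w|^2 .$$

Let $h(a)=a-\ln(1+a)$. For $a,b>-1$ and $z=(1+a)(1+b)$,
$$ab+h(a)+h(b)=z-1-\ln z\ge0.$$
Let $(a_i,e_i)$ and $(b_j,e'_j)$ be orthonormal eigensystems of $A$ and $B$. Then $\langle A,B\rangle=\sum_{i,j}a_ib_j\langle e_i,e'_j\rangle^2$, and the weights $\langle e_i,e_j'\rangle^2$ form a doubly stochastic matrix. Hence
$$\langle A,B\rangle\ge-\operatorname{tr}h(A)-\operatorname{tr}h(B).$$

The measure reweighted by $f$ has relative entropy at most $\ln(1/\mathbb Ef)$ with respect to the standard Gaussian, because $f\le1$. Among measures with given mean and covariance, this relative entropy is minimized by the Gaussian one. Therefore
$$|v|^2+\operatorname{tr}h(A)\le2\ln(1/\mathbb Ef),$$
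and likewise for $g$. Together these bounds give $(\ln P)''(0)\ge-2\ln(1/P(0))$, that is,
$$P''(0)\ge\frac{P'(0)^2}{P(0)}-2P(0)\ln\frac1{P(0)}.\tag{1}$$

*The general case.* Replacing $g_a(y)$ by $g_a(-y)$ if necessary, assume $t\ge0$. Let $W$ be an independent standard Gaussian vector, and put
$$P_{a,W}(s)=\mathbb E_s\big[f_a(\sqrt t\,W+\sqrt{1-t}\,X)\;g_a(\sqrt t\,W+\sqrt{1-t}\,Y)\ \big|\ W\big].$$
Then $p(t+(1-t)s)=\int P_{a,W}(s)$, where $\int$ stands for $\sum_a\mathbb E_W$, a measure of total mass $Q$.

Each $P_{a,W}$ is a power series whose coefficients have absolute sum at most 1, so we may differentiate under the integral. Those with $P_{a,W}(0)=0$ vanish identically. Integrate (1), using Cauchy–Schwarz on the first term and Jensen's inequality on the second:
$$(1-t)^2p''(t)\ge\frac{(1-t)^2p'(t)^2}{p(t)}-2p(t)\ln\frac Q{p(t)}.$$
Dividing by $p(t)$ proves the lemma. ∎

Call $p$ a *$Q$-profile* if $p(t)=\sum_{a\le Q}\mathbb E_t[f_a(X)g_a(Y)]$ for some functions $f_a,g_a:\mathbb R^N\to[0,1]$, $a\in[2Q]$, that satisfy
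$$\sum_{a\le2Q}f_a(x)g_a(y)=1\quad\text{for all }x,y.$$
In that case $0\le p\le1$, and $1-p$ is also a $Q$-profile.

**Corollary 4.3.** *Let $p$ be a $Q$-profile, and let $t$ and $t\pm\Delta$ lie in $[-\frac35,\frac35]$. Then*
$$p(t-\Delta)\,p(t+\Delta)\ge p(t)^2\big(p(t)/Q\big)^{20\Delta^2},\tag{2}$$
$$|p'(t)|\le6\sqrt{1+\ln Q}.\tag{3}$$

*Proof.* We may assume $0<p<1$ and $\Delta\ge0$. On the given interval, $u\ge0$ and $u''\le13u$. The function $U(s)=u(t+s)+u(t-s)$ thus satisfies $U'(0)=0$ and $U''\le13U$. By variation of constants,
$$U(\Delta)\le U(0)\cosh(\sqrt{13}\,\Delta)\le(2+20\Delta^2)u(t),$$
where we used $\Delta\le3/5$. This is (2).

Let $\ell=1+\ln Q$. Lemma 4.2 gives $p''\ge-13p\ln(Q/p)\ge-13\ell$. The same holds for $1-p$, so $|p''|\le13\ell$. For $s=1/(2\sqrt\ell)$, one of $t\pm s$ lies in the interval. Taylor's formula then gives $|p'(t)|\le1/s+13\ell s/2\le6\sqrt\ell$. ∎

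### 4.2. The Pattern

Let $q=2^k$ be the largest power of two with $2(q-1)\le K$, and set $\rho=\sqrt{2/(q-2)}$. Since $q\ge8$ and $q>K/4$,
$$\rho^2\le\min\{1/3,\ 11/K\}.\tag{4}$$

Let $\Gamma=\mathbb F_2^k$ and $\chi_a(y)=(-1)^{a\cdot y}$. Let $\Sigma$ be the set of functions $s\chi_a$ with $s=\pm1$ and $a\ne0$. Our pattern is $A[x,y]=x(y)$, for $x\in\Sigma$ and $y\in\Gamma$. It has at most $K$ rows and at most $K$ columns.

For $b=\pm1$, define a distribution $\mu^b$ on $\Sigma\times\Gamma^2$ as follows.

1. Draw $y,y'\in\Gamma$ independently and uniformly.
2. Draw a uniform nonzero $a$ orthogonal to $y+y'$.
3. Set $x=s\chi_a$ with $s=b\chi_a(y)$.

Then $x(y)=x(y')=b$ always.

**Lemma 4.4.** *Under $\mu^b$, the element $x$ is uniform on $\Sigma$. For every $f:\Sigma\to\mathbb R$ of mean zero, $\|\mathbb E[f(x)\mid y,y']\|_2\le\rho\|f\|_2$.*

*Proof.* Put $v=y+y'$. By symmetry, $a$ is a uniform nonzero vector. Given $v$ and $a$, the point $y$ is uniform, and hence so is $s$. This proves the first claim.

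Write $f(s\chi_a)=s\varphi(a)+\varphi_0(a)$, where $\sum_{a\ne0}\varphi_0(a)=0$. Then $\|f\|_2^2=\mathbb E\varphi^2+\mathbb E\varphi_0^2$. Let $N_v\ge q/2-1$ be the number of choices for $a$. We have
$$\mathbb E[f(x)\mid y,y']=\frac b{N_v}\sum_{a\ne0,\ a\perp v}\varphi(a)\chi_a(y)+\frac1{2N_v}\sum_{a\ne0}\varphi_0(a)\chi_a(v).$$
The two terms are orthogonal, because the first has mean zero given $v$. By Parseval's identity in $y$, the first has mean square at most $\mathbb E\varphi^2/(q/2-1)$. By Parseval's identity in $v$, the second has mean square at most $(q-1)\mathbb E\varphi_0^2/(q-2)^2$. Both coefficients are at most $\rho^2$. ∎

For $\theta\in[0,1]$, let $\mu^b_\theta$ draw from $\mu^b$ with probability $\theta$, and uniformly from $\Sigma\times\Gamma^2$ otherwise. Its marginals on $\Sigma$ and on $\Gamma^2$ are uniform, and
$$\mathbb E\,x(y)=\mathbb E\,x(y')=b\theta.\tag{5}$$

A vector-valued function $f$ on a uniform product space has an orthogonal (Efron–Stein) decomposition $f=\sum_Sf_S$. Its low-degree influences are
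$$\mathrm{Inf}_i^d(f)=\sum_{S\ni i,\ |S|\le d}\|f_S\|_2^2 .$$
If $f$ takes values in $[0,1]^{2Q}$, they sum to at most $2Qd$.

**Lemma 4.5.** *For all $q$, $Q$ and $\zeta>0$, there are $d$ and $\kappa>0$ such that the following holds for every $R$. Let $f:\Sigma^R\to\{0,1\}^{2Q}$ and $g:(\Gamma^2)^R\to\{0,1\}^{2Q}$ satisfy $\langle f(x),g(y)\rangle=1$ for all $x,y$, and suppose that*
$$\min\{\mathrm{Inf}_i^d(f),\mathrm{Inf}_i^d(g)\}\le\kappa\quad\text{for all }i\in[R].$$
*Then for each $b=\pm1$ there is a $Q$-profile $p^b$ such that, for all $\theta\in[0,1]$,*
$$\Big|\sum_{a\le Q}\mathbb E_{(\mu^b_\theta)^{\otimes R}}[f_ag_a]-p^b(\rho\theta)\Big|\le\zeta .$$

The proof is in Appendix A.

### 4.3. The Reduction

A *2-to-1 game* is a bipartite graph on $U\cup V$ with a probability distribution on its edges. Each edge $e$ carries a two-to-one map $\pi_e:[2R]\to[R]$. A labeling $\lambda$ maps $U$ to $[R]$ and $V$ to $[2R]$, and it satisfies $e=(u,v)$ if $\pi_e(\lambda(v))=\lambda(u)$. The *value* of the game is the largest weight of edges that one labeling satisfies. We use the following theorem.

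**2-to-1 Games Theorem** (Khot et al., 2017; Dinur et al., 2018; Barak et al., 2019; Khot et al., 2023). *For every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

The reduction first produces a *weighted instance*, which is a rational probability distribution $\mathcal W$ on triples (row, column, sign). The error of $F$ on $\mathcal W$ is the probability that its entry differs from the sign. Weights are removed by the next lemma, proved in Appendix B.

**Lemma 4.6.** *Fix $K$, $Q$ and $\zeta,\beta>0$. From $\mathcal W$ one can construct, in deterministic polynomial time, a partial matrix $M$ with $|\Omega|\ge(mn)^{1-\beta}$ such that:*

- *the least error of a $K\times K$ bi-clustering increases by at most $\zeta$;*
- *the least error of a $Q$-tiling decreases by at most $\zeta$.*

A *test* $\mathcal T$ is a finitely supported distribution on triples $(b,\theta,z)\in\{\pm1\}\times[0,1]\times\{\pm1\}$, with rational values and probabilities. Its *completeness* is
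$$\mathrm{com}(\mathcal T)=\mathbb E\,\frac{1-zb\theta}2 .$$
The *loss* of a pair of profiles $(p^+,p^-)$ is the expectation, over $\mathcal T$, of the quantity that equals $p^b(\rho\theta)$ when $z=+1$ and $1-p^b(\rho\theta)$ when $z=-1$. Let $s_\zeta$ be the infimum of the loss over pairs of $Q$-profiles with $|p^+(0)-p^-(0)|\le2\zeta$. The *soundness* is $\mathrm{snd}_Q(\mathcal T)=\lim_{\zeta\downarrow0}s_\zeta$.

**Lemma 4.7.** *If some test has $\mathrm{com}(\mathcal T)<\tau$ and $\mathrm{snd}_Q(\mathcal T)>\sigma$, then the conclusion of Theorem 4.1 holds for $K,Q,\tau,\sigma$.*

*Proof.* Choose $\zeta>0$ with $\mathrm{com}(\mathcal T)+2\zeta\le\tau$ and $s_\zeta-3\zeta>\sigma$. Take $d,\kappa$ from Lemma 4.5, with $\kappa\le1$. Put $B=8Qd/\kappa$, and apply the 2-to-1 Games Theorem with $\eta=\zeta/B^2$.

Given a game, let the rows be $U\times\Sigma^R$ and the columns be $V\times\Gamma^{2R}$. Define $\mathcal W$ by the following experiment.

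1. Draw an edge $e=(u,v)$ and, independently, $(b,\theta,z)\sim\mathcal T$.
2. Independently for each $i\in[R]$, draw $(x_i,y_j,y_{j'})\sim\mu^b_\theta$, where $\pi_e^{-1}(i)=\{j,j'\}$.
3. Output the row $(u,x)$, the column $(v,y)$ and the sign $z$.

Since $R$ is constant, $\mathcal W$ can be computed in polynomial time.

*Positive instances.* Let $\lambda$ satisfy edges of weight at least $1-\eta$. Group the row $(u,x)$ by $x_{\lambda(u)}$ and the column $(v,y)$ by $y_{\lambda(v)}$, and use the pattern $A$. By (5), the error conditioned on a satisfied edge is $\mathrm{com}(\mathcal T)$. The total error is therefore at most $\mathrm{com}(\mathcal T)+\zeta$.

*Negative instances.* Let the game have value at most $\eta$, and let $F$ be a $Q$-tiling. List its rectangles as $S_a\times T_a$, $a\in[2Q]$, with the $Q$ negative ones first. Empty rectangles are allowed. Put
$$f^u_a(x)=\mathbf 1[(u,x)\in S_a],\qquad g^v_a(y)=\mathbf 1[(v,y)\in T_a].$$
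Then $\langle f^u(x),g^v(y)\rangle=1$ for all $x,y$. Define
$$\Lambda_u=\{i:\mathrm{Inf}^d_i(f^u)>\kappa\},\qquad \Lambda_v=\{j:\mathrm{Inf}^{2d}_j(g^v)>\kappa/2\}.$$
These lists have size at most $B$. Call $e=(u,v)$ *bad* if $\Lambda_u\cap\pi_e(\Lambda_v)\neq\emptyset$. A labeling drawn at random from the lists satisfies each bad edge with probability at least $B^{-2}$. Hence the bad edges have weight at most $\eta B^2=\zeta$.

Fix an edge that is not bad, and regard $g^v$ as a function on $(\Gamma^2)^R$ by pairing its coordinates according to $\pi_e$. A component indexed by $J\subseteq[2R]$ becomes part of the component indexed by $\pi_e(J)$, and $|J|\le2|\pi_e(J)|$. The degree-$d$ influence of the pair $\{j,j'\}$ is thus at most $\mathrm{Inf}^{2d}_j(g^v)+\mathrm{Inf}^{2d}_{j'}(g^v)$.

Lemma 4.5 therefore applies. It gives profiles $p^\pm$ such that $p^b(\rho\theta)$ is within $\zeta$ of the probability that $F$ predicts $-1$, given $e,b,\theta$. Since $\mu_0^+=\mu_0^-$, we have $|p^+(0)-p^-(0)|\le2\zeta$. So the error conditioned on $e$ is at least $s_\zeta-\zeta$, and the total error is at least $s_\zeta-2\zeta$.

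Lemma 4.6 completes the reduction. ∎

### 4.4. Two Tests

**Lemma 4.8.** *The test that is uniform on $(+1,1,+1)$ and $(-1,1,-1)$ has completeness $0$ and soundness at least*
$$\max\Big\{\tfrac12-6\rho\sqrt{1+\ln Q},\ \ 3^{-10}Q^{-20\rho^2}\Big\}.$$

*Proof.* The completeness is immediate. The loss is $\frac12(e^+(\rho)+e^-(\rho))$, where $e^+=p^+$ and $e^-=1-p^-$ are $Q$-profiles with $e^+(0)+e^-(0)\ge1-2\zeta$. The first bound follows from (3).

For small $\zeta$, one of these profiles, say $e$, has $e(0)\ge1/3$. By (2) and (4),
$$e(\rho)\ge e(\rho)e(-\rho)\ge\tfrac19(3Q)^{-20\rho^2}\ge3^{-9}Q^{-20\rho^2}.$$
This gives the second bound. ∎

**Lemma 4.9.** *Let $0<w\le1/3$ and $0<\delta\le1/16$ be rational, and suppose that*
$$\ln Q\le\frac{\ln(1/w)}{80\rho^2\delta^2}.$$
*Then some test has completeness $w(1-\delta/4)$ and soundness at least $w(1-\delta/16)$.*

*Proof.* Let $b=+1$ always, and draw $(\theta,z)$ as follows.

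| $\theta$ | $z$ | Probability |
|---|---|---|
| $1$ | $+1$ | $w_0=1-5w/4$ |
| $1-\delta$ | $-1$ | $w$ |
| $1-2\delta$ | $+1$ | $w/4$ |

The completeness is $w(1-\delta/2)+w\delta/4=w(1-\delta/4)$. With $p_i=p^+(\rho(1-i\delta))$, the loss equals
$$w+w_0p_0+\frac w4p_2-wp_1 .$$
If $p_1\le\delta/16$, this is at least $w(1-\delta/16)$.

Suppose that $p_1>\delta/16$. We have $w_0\ge7/12\ge\sqrt w$. The inequality of arithmetic and geometric means, followed by (2), gives
$$w_0p_0+\frac w4p_2\ \ge\ \sqrt{w_0w\,p_0p_2}\ \ge\ w^{3/4}\,p_1\Big(\frac\delta{16Q}\Big)^{10\rho^2\delta^2}.$$
By (4) and $\delta\le1/16$,
$$40\rho^2\delta^2\ln(16/\delta)\le\tfrac12\le\tfrac12\ln(1/w).$$
By assumption, $40\rho^2\delta^2\ln Q\le\frac12\ln(1/w)$ as well. Hence $(\delta/(16Q))^{10\rho^2\delta^2}\ge w^{1/4}$, and the loss is at least $w$. ∎

*Proof of Theorem 4.1.* Let $\epsilon=\sigma-\tau$. In each of three cases we exhibit a test to which Lemma 4.7 applies, provided that $c$ is a small enough absolute constant. We use $\rho^2\le11/K$ throughout.

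*Case 1: $\epsilon\le\tau/256$.* Use Lemma 4.9 with $\delta=16\epsilon/\tau\le1/16$ and $w=\tau+4\epsilon<1/3$. Then
$$w(1-\delta/4)=\tau(1-\delta^2/16)<\tau,\qquad w(1-\delta/16)=\tau+3\epsilon-4\epsilon^2/\tau>\sigma .$$
Moreover, $\ln(1/w)\ge\frac12\ln(1/\sigma)$ and $\psi\le512\,\delta^{-2}\ln(1/\sigma)$. So $\ln Q\le cK\psi$ implies the hypothesis of the lemma.

In the remaining cases $\sigma/\epsilon<257$, so that $\psi\le257^2(1-2\sigma)^2\ln(1/\sigma)$. We use the test of Lemma 4.8, whose completeness is $0<\tau$.

*Case 2: $\epsilon>\tau/256$ and $\sigma\le3^{-20}$.* Here $20\rho^2\ln Q<\frac12\ln(1/\sigma)$. The soundness thus exceeds $3^{-10}\sqrt\sigma\ge\sigma$.

*Case 3: $\epsilon>\tau/256$ and $\sigma>3^{-20}$.* Here $\psi=O((1-2\sigma)^2)$, and $1+\ln Q\le3\ln Q$ because $Q\ge2$. Therefore $6\rho\sqrt{1+\ln Q}<\frac12-\sigma$, and the soundness again exceeds $\sigma$. ∎

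**Discussion.** Some lower bound on $K$ is necessary in Theorem 3.2. For $K=L=2$, each pattern defines a Boolean constraint satisfaction problem of arity two. The algorithm of Charikar et al. (2009) then achieves error $O(\sqrt\tau)$ with two groups on each side.

## 5. Approximation Algorithm With Matching Guarantees

**Theorem 5.1.** *Let $K\ge2$ and $0\le\tau<\sigma<1/2$. Given $M$ with $\mathrm{OPT}_{K,\infty}(M)\le\tau$, one can find a $Q\times Q$ bi-clustering of error at most $\sigma$ in randomized polynomial time, where:*

1. *over any finite domain $D$,* $\ \ln Q=O\big(|D|^3K(\frac{\sigma}{\sigma-\tau})^2\ln\frac1\sigma\big)$;
2. *if $|D|=2$ and $\tau\le1/4$,* $\ \ln Q=O(1+K\psi(\tau,\sigma))$.

### 5.1. Algorithm Overview

The relaxation has a unit vector $u_i$ for each row. For each column $j$ it has pairwise orthogonal vectors $v_{jz}$, $z\in D$, with $\sum_z|v_{jz}|^2=1$. For every $(i,j)\in\Omega$, the numbers
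$$X_{ij}(z)=\sqrt K\,\langle u_i,v_{jz}\rangle$$
must form a probability distribution on $D$. The objective is to minimize the average of $s_{ij}=1-X_{ij}(M_{ij})$ over $\Omega$. This is a semidefinite program.

Its value is at most $\mathrm{OPT}_{K,\infty}(M)$. Indeed, given a bi-clustering, let $u_i$ be the $x_i$-th standard basis vector of $\mathbb R^K$, and let $v_{jz}$ be the indicator vector of $\{k:A[k,y_j]=z\}$ divided by $\sqrt K$.

The program can be solved to any fixed precision in polynomial time. The estimates below leave a fixed slack, so we treat the solution as exact.

**Algorithm 1** (with a parameter $d$)

1. Solve the relaxation.
2. Extend each $v_{jz}$ to a unit vector $\bar v_{jz}$, using a new coordinate in which all the $u_i$ are zero.
3. Draw $d$ independent uniformly random hyperplanes through the origin. The *signature* of a vector is the list of its $d$ signs.
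4. Group the rows by the signature of $u_i$, and the columns by the signatures of all the $\bar v_{jz}$.
5. Give each block its majority value.

For binary matrices we also use a *short variant*, which groups the columns by the signature of the unit vector $v_j=v_{j,+1}-v_{j,-1}$.

### 5.2. Algorithm Analysis

The block majorities are at least as good as any other pattern, including a random one. It is therefore enough to analyze a prediction rule that depends only on the two groups. Recall that for unit vectors $u,v$, the product of their signs has mean $\frac2\pi\arcsin\langle u,v\rangle$.

**Lemma 5.2.** *Let $\epsilon=\sigma-\tau$, $\delta=\epsilon/(8|D|\sigma)$ and $d\ge10K\delta^{-2}\ln(1/\sigma)$. If the relaxation has value at most $\tau$, then Algorithm 1 has expected error at most $\sigma-\epsilon/2$.*

*Proof.* Fix an observed entry and drop its indices. Let $Z_z$ be the average product of the signs of $u$ and $\bar v_z$. Put
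$$\hat X(z)=\sqrt K\sin(\pi Z_z/2),\qquad e_z=\hat X(z)-X(z).$$
Then $|e_z|\le\frac\pi2\sqrt K\,|Z_z-\mathbb EZ_z|$. Hoeffding's inequality gives $\Pr[|e_z|>\lambda]\le2\exp(-d\lambda^2/(5K))$. Integrating over $\lambda\ge\delta$,
$$\mathbb E(|e_z|-\delta)_+\le\frac{5K}{d\delta}\,e^{-d\delta^2/(5K)}\le\delta\sigma.$$

Let $\alpha=1-2|D|\delta=1-\epsilon/(4\sigma)$ and $\omega_z=(\hat X(z)-\delta)_+/\alpha$. If $\sum_z\omega_z\ge1$, predict $z$ with probability proportional to $\omega_z$. Otherwise predict $z$ with probability $\omega_z$, and a fixed symbol with the remaining probability.

The probability of a mistake is at most $\sum_{z\ne M_{ij}}\omega_z+(1-\sum_z\omega_z)_+$. Since $X$ is a probability distribution,
$$\alpha\sum_{z\ne M_{ij}}\omega_z\le s_{ij}+\sum_z(e_z-\delta)_+,\qquad \alpha\Big(1-\sum_z\omega_z\Big)\le\sum_z(-e_z-\delta)_+ .$$
Add these inequalities, take expectations and average over $\Omega$. The expected error is at most
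$$\frac{\tau+|D|\delta\sigma}\alpha=\frac{\tau+\epsilon/8}{\alpha}\le\sigma-\frac\epsilon2,$$
because $\alpha\sigma=\tau+3\epsilon/4$. ∎

**Lemma 5.3.** *Let $D=\{\pm1\}$, and let $d$ be odd with $d-1\le K/2$. If the relaxation has value at most $1/4$, then the short variant has expected error at most $\frac12-\frac1{30}\sqrt{d/K}$.*

*Proof.* Predict the majority of the $d$ products of signs. For an observed entry, put
$$t=M_{ij}\sqrt K\langle u_i,v_j\rangle=1-2s_{ij}\in[-1,1].$$
The prediction, multiplied by $M_{ij}$, has mean $\phi(t)=G(\frac2\pi\arcsin(t/\sqrt K))$. Here $G(x)$ is the mean of the majority of $d$ independent signs of mean $x$. The function $G$ is odd, and
$$G'(x)=m_d(1-x^2)^{(d-1)/2},\qquad m_d=\frac d{2^{d-1}}\binom{d-1}{(d-1)/2}\ge\sqrt{d/2}.$$

For $|x|\le1/\sqrt K$ we have $\frac34m_d\le G'(x)\le m_d$. With $a=m_d/\sqrt K$, it follows that $0.47\,at\le\phi(t)\le at$ on $[0,1]$. Hence, on $[-1,1]$,
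$$\phi(t)\ge a(0.47\,t-0.53\,t_-),\qquad\text{where } t_-=\max\{-t,0\}\le s_{ij}.$$
Over $\Omega$, the average of $t$ is at least $1/2$ and that of $t_-$ is at most $1/4$. So $\phi$ has average greater than $a/10$, and the expected error is at most $\frac12-\frac a{20}\le\frac12-\frac1{30}\sqrt{d/K}$. ∎

*Proof of Theorem 5.1.* Lemma 5.2 uses at most $2^{|D|d}$ groups on each side. This gives the bound in part 1. It also gives the bound in part 2 when $\gamma=\frac12-\sigma$ is at least $1/120$.

For $\gamma<1/120$, let $d$ be the least odd integer with $d\ge3600\gamma^2K$. Either $d=1$, or $d-1\le2(d-2)<7200\gamma^2K\le K/2$. Lemma 5.3 then gives expected error at most $\sigma-\gamma$ with $2^d$ groups, and $d=O(1+K\psi)$.

In each case the expected error is below $\sigma$ by a constant. By Markov's inequality, the best of a constant number of runs succeeds with probability at least $2/3$. ∎

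Binary matrices are valid inputs over every larger domain. By part 1, Theorem 3.2 therefore extends to every finite domain with $|D|\ge2$ when $\sigma\le1/3$, with constants depending on $|D|$.

**Corollary 5.4.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all sufficiently large $K$. Consider maximizing $1-\mathrm{err}(F)$ over the $K\times K$ bi-clusterings of a partial binary matrix. The ratio $\frac12+c_1\sqrt{\ln K/K}$ is achievable in randomized polynomial time, and achieving the ratio $\frac12+c_2\sqrt{\ln K/K}$ is NP-hard.*

*Proof.* Run the short variant with the largest odd $d\le\log_2K$, and take the best of a constant number of runs. If the optimal error is at most $1/4$, Lemma 5.3 gives the ratio. Otherwise the ratio is at least $2/3$, since block majorities always explain half of the observed entries. For hardness, apply Lemmas 4.7 and 4.8 with $Q=K$ and $\tau=1/K$. ∎

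## 6. Conclusions

Arbitrarily placed missing values change the complexity of monochromatic bi-clustering. A complete matrix can be fitted almost optimally without extra groups. For a partial matrix, a number of groups independent of the matrix size still suffices, but in the worst case it is exponential in $K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem 3.2 gives the exponent up to a constant factor.

The theorem does not cover $K<14$, exactly noiseless inputs, or optimal errors above $1/4$. Determining the trade-off in these ranges, and the constant in the exponent, remains open.

## Appendix A. Proof of Lemma 4.5

We use the invariance principle of Mossel et al. (2010), in the vector-valued form of Isaksson & Mossel (2012).

**Invariance principle.** *Fix a finite set with the uniform measure, integers $d,N$, and $\xi>0$. There is a $\kappa'>0$ such that the following holds for every $R$. Let $(\varphi_l)$ be an orthonormal basis of the mean-zero functions on the set. Let $P$ be an $N$-tuple of polynomials of degree at most $d$ in the variables $\varphi_l(x_i)$, $i\in[R]$, where each monomial contains at most one variable for each $i$. Suppose that every component has variance at most 1 and all influences at most $\kappa'$. Then, for every 1-Lipschitz $\Psi:\mathbb R^N\to\mathbb R$, replacing the variables by independent standard Gaussians changes $\mathbb E\Psi(P)$ by at most $\xi$.*

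Fix $b$. By Lemma 4.4 and the singular value decomposition, there are orthonormal bases $(\varphi_l)$ and $(\varphi'_l)$ of the mean-zero functions on $\Sigma$ and on $\Gamma^2$ such that
$$\mathbb E_{\mu^b_\theta}[\varphi_l\varphi'_{l'}]=\theta\lambda_l\,\mathbf 1[l=l'],\qquad0\le\lambda_l\le\rho .$$
Consequently, under $(\mu^b_\theta)^{\otimes R}$, the components $f_{a,S}$ and $g_{a,T}$ are uncorrelated for $S\ne T$, and
$$|\mathbb E f_{a,S}\,g_{a,S}|\le\rho^{|S|}\|f_{a,S}\|_2\|g_{a,S}\|_2 .$$

We choose constants in the order $\xi,d,\kappa',\kappa$. None of them depends on $R$. Given a small $\xi>0$, take $d$ with $\rho^d\le\xi$ and $2Q(1-\xi)^{2d}\le\xi$. The constant $\kappa'$ is chosen in Step 2 and depends only on $q,Q,\xi,d$.

**Step 1: Passing to polynomials.** Let $I$ be the set of coordinates at which $f$ or $g$ has degree-$d$ influence greater than $\kappa'$. Then $|I|\le4Qd/\kappa'$. Choose $\kappa$ so that $(4Qd/\kappa')\sqrt\kappa\le\xi$. Define
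$$P=\sum_{|S|\le d,\ S\cap I=\emptyset}(1-\xi)^{|S|}f_S ,$$
and define $\hat P$ from $g$ in the same way. All influences of $P$ and $\hat P$ are at most $\kappa'$.

We compare $\mathbb Ef_ag_a$ with $\mathbb EP_a\hat P_a$, using Cauchy–Schwarz three times.

- The sets of size greater than $d$ contribute at most $\rho^d\le\xi$.
- For each $i\in I$, the remaining sets that contain $i$ contribute at most $\sqrt\kappa$, by the hypothesis on influences. Their total is at most $\xi$.
- The damping factors change the sum by at most $\max_j2\xi j\rho^j\le2\xi$.

Thus $|\mathbb Ef_ag_a-\mathbb EP_a\hat P_a|\le4\xi$ for all $a$ and $\theta$.

**Step 2: Passing to Gaussians.** Let $C_f,C_g\subseteq[0,1]^{2Q}$ be the convex hulls of the ranges of $f$ and $g$. By bilinearity, every point of $C_f$ has inner product 1 with every point of $C_g$.

Without the restriction $|S|\le d$, the sum defining $P$ would be an average of values of $f$, and so would lie in $C_f$. Hence
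$$\mathbb E\,\mathrm{dist}(P,C_f)^2\le2Q(1-\xi)^{2d}\le\xi .$$

Write $P(X)$ for $P$ evaluated at independent standard Gaussians. Gaussian hypercontractivity gives $\mathbb EP_a(X)^4\le9^d$. So $\mathbb E\,\mathrm{dist}(P(X),C_f)^4\le H$ for some $H=H(Q,d)$.

The function $\Psi=\min\{\mathrm{dist}(\cdot,C_f)^2,\ H/\xi\}$ has Lipschitz constant at most $2\sqrt{H/\xi}$. Choose $\kappa'$ so that the invariance principle has error at most $\xi$ for functions with this Lipschitz constant, both on $\Sigma$ and on $\Gamma^2$. Removing the truncation at $H/\xi$ costs at most $\xi$, by the fourth moment bound. Therefore
$$\mathbb E\,\mathrm{dist}(P(X),C_f)^2\le3\xi .$$
The same holds for $\hat P(Y)$ and $C_g$. Let $\tilde f(X)$ be the point of $C_f$ nearest to $P(X)$, and let $\tilde g(Y)$ be the point of $C_g$ nearest to $\hat P(Y)$.

Add unused coordinates so that $X$ and $Y$ have the same dimension. Couple them so that $\mathbb E[XY^T]=\theta\Lambda$, where $\Lambda$ is diagonal and consists of the numbers $\lambda_l$ for each $i\in[R]$, padded with zeros. By multilinearity, $\mathbb EP_a(X)\hat P_a(Y)$ equals its discrete counterpart. Replacing $P,\hat P$ by $\tilde f,\tilde g$ changes it by at most $2\sqrt{3\xi}$.

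**Step 3: Equalizing the correlations.** Let $W$ be an independent standard Gaussian vector, and set
$$\bar g(y)=\mathbb E_W\,\tilde g\big(\rho^{-1}\Lambda y+(\mathrm{Id}-\rho^{-2}\Lambda^2)^{1/2}W\big)\in C_g .$$
Then $\mathbb E_{\rho\theta}[\tilde f_a(X)\bar g_a(Y)]$ equals the expectation of $\tilde f_a\tilde g_a$ under the coupling of Step 2.

The functions $\tilde f$ and $\bar g$ do not depend on $\theta$, and $\langle\tilde f(x),\bar g(y)\rangle=1$ for all $x,y$. They therefore define a $Q$-profile $p^b$. The total discrepancy is at most $Q(4\xi+2\sqrt{3\xi})$, which is at most $\zeta$ for small $\xi$. ∎

## Appendix B. Proof of Lemma 4.6

Let $\mathcal W$ have $m_0$ rows and $n_0$ columns, and let $r$ be a prime. Replace every row and every column by $r^2$ copies, indexed by $\mathbb F_r^2$. For each original position $(i,j)$, choose disjoint sets $Z_{ij}^+,Z_{ij}^-\subseteq\mathbb F_r$ with $|Z_{ij}^z|=\lfloor r\,\mathcal W(i,j,z)\rfloor$. Set
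$$M[(i,x),(j,y)]=\begin{cases}z&\text{if }x\cdot y\in Z_{ij}^z,\\ \star&\text{if }x\cdot y\text{ lies in neither set.}\end{cases}$$

For all $S,T\subseteq\mathbb F_r^2$ and $Z\subseteq\mathbb F_r$,
$$\Big|\,|\{(x,y)\in S\times T:x\cdot y\in Z\}|-\frac{|S||T||Z|}r\Big|\le r^{7/2}.\tag{6}$$
To see this, expand the indicator of $Z$ in additive characters. The trivial character gives the main term, and the coefficients have absolute sum at most $\sqrt r$. For a nontrivial character $\chi$, the matrix $(\chi(x\cdot y))$ has operator norm $r$, so its sum over $S\times T$ has modulus at most $r^3$.

Let $Q'=\max\{K,Q\}$, and let $F$ be a $Q'$-tiling of the large matrix. Choose one copy of every row and every column, independently and uniformly. The restriction $F'$ of $F$ to these copies is a tiling of the original index set, with no more rectangles of either sign than $F$.

Apply (6) to every rectangle of $F$ within every original position. The number of mistakes of $F$ on $M$ is
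$$r^4\Big(\mathbb E\,\mathrm{err}_{\mathcal W}(F')\pm O(Q'm_0n_0r^{-1/2})\Big).$$
In the same way, $|\Omega|=r^4(1\pm O(m_0n_0r^{-1/2}))$. If $r$ exceeds a large constant times $(Q'm_0n_0/\zeta)^2$, it follows that
$$|\mathrm{err}(F)-\mathbb E\,\mathrm{err}_{\mathcal W}(F')|\le\zeta .$$

This proves the claim about $Q$-tilings. For the claim about bi-clusterings, let $F$ be obtained from an optimal $K\times K$ bi-clustering of $\mathcal W$ by placing all copies in the group of their original.

Finally, take $r$ large enough that $r^{4\beta}\ge2m_0n_0$ and $|\Omega|\ge r^4/2$. Since $mn=r^4m_0n_0$,
$$\frac{|\Omega|}{mn}\ge\frac1{2m_0n_0}\ge(mn)^{-\beta}.$$
A prime of size polynomial in $m_0n_0$ meets all these requirements. ∎
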